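# A Single Comparison Proves the Formula for the δ-Optimal Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhu and Rohwer showed that the Bayes estimate of a distribution under δ-divergence loss is the normalised δ-average over the posterior. An elementary proof is given here. A density is identified with the region under its graph, and the error is then minimised at each point by deciding whether the point should belong to the region. One comparison gives global optimality and uniqueness for every δ ≥ 0, including both Kullback-Leibler cases and densities with zeros. It rests on one integral in one variable, the monotonicity of powers and logarithms, and Tonelli's theorem.

## 1 Introduction

A Bayesian who must report a single distribution has to condense the posterior into one point. Under Kullback-Leibler loss the best choice is the posterior mean [Ait75]. Zhu and Rohwer [ZR95a, Theorem 2.3] solved the problem for the family of δ-divergences. With $\langle\cdot\rangle$ denoting the posterior mean, the optimal estimate is proportional to $\langle p^\delta\rangle^{1/\delta}$ if $\delta>0$, and to $\exp\langle\log p\rangle$ if $\delta=0$. See also [CG99, Ama07].

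The derivation in [ZR95a] locates a stationary point of a Lagrangian. The shortest proofs of global optimality known to us work differently. They express the excess error of an estimate as a multiple of its divergence from the proposed optimum, and then quote the positivity of the divergence, which amounts to the inequalities of Hölder and Gibbs. This is the mechanism of Sibson's identity [Sib69]. It is written out in [Tan06] and, for finite families, in [TLZ26]; see also [Nav26, Proposition 6.1]. A version for unnormalised measures rests on a cosine theorem [ZR98, Kam26]. The calculation with powers does not cover $\delta=0$ or $\delta=1$. For those values it is repeated with logarithms, and integrals of signed functions have to be interchanged.

Here all values of δ are treated together. Let $m$ be the δ-average, $Z$ its total mass, and $\hat q=m/Z$. Let $\ell(u)=(u^\delta-1)/\delta$, read as $\log u$ when $\delta=0$. In outline, the argument is that the posterior error $E$ satisfies

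$$
E(q)-E(\hat q)=\int_Y\int_{q}^{\hat q}\ell(m/t)\,dt\;\ge\;\ell(Z)\int_Y(\hat q-q)=0, \tag{1.1}
$$

because $\ell(m/t)-\ell(Z)$ has the sign of $\hat q-t$. The full proof arranges (1.1) so that only non-negative integrands are interchanged and no infinite errors are subtracted.

The ingredients are classical. Writing a divergence as the integral of its derivative underlies the canonical divergence of [AA15]. Reading such an integral as a mixture of threshold decisions is familiar from scoring rules [Sch89, EGJK16]. Selecting the best region of a given area by a pointwise comparison is the argument of Neyman and Pearson [NP33], also known as the bathtub principle [LL01, Theorem 1.14]. Our contribution is their combination into a proof of this theorem, which we have not seen elsewhere. No result from these works is assumed.

The proof is in §2. Two supplements follow: §3 removes the carrier measure, and §4 gives the Gaussian example. The proof is compared with earlier ones in §5.

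## 2 General Theory

### 2.1 Estimates and their errors

We work in the setting of [ZR95a, §2]. Let $Y$ be a measurable space with a σ-finite carrier measure $r$, and let $\mathcal P$ be the set of probability densities with respect to $r$. Densities which agree almost everywhere are identified. The data are fixed throughout, and $\langle\cdot\rangle$ is the mean over the posterior distribution of $p\in\mathcal P$. We take $p(x)$ to be jointly measurable in $(p,x)$, as is implicit in forming pointwise posterior means. Fix $\delta\ge0$.

**Definition 2.1 (Divergence and error)** For $p,q\in\mathcal P$, put

$$
D_\delta(p,q):=\frac{1-\int p^\delta q^{1-\delta}}{\delta(1-\delta)}\quad(\delta\ne0,1),\qquad
D_1(p,q)=D_0(q,p):=\int p\log\frac pq. \tag{2.1}
$$

Each integrand is zero where $p=q=0$, and takes its limiting value where just one of them vanishes. The *error* of $q$ is $E(q):=\langle D_\delta(p,q)\rangle$. A minimiser of $E$ over $\mathcal P$ is called *δ-optimal*.

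**Definition 2.2 (δ-average)** Put

$$
m:=\begin{cases}\langle p^\delta\rangle^{1/\delta},&\delta>0,\\ \exp\langle\log p\rangle,&\delta=0,\end{cases}
\qquad\qquad Z:=\int m. \tag{2.2}
$$

The mean $\langle\log p\rangle$ exists in $[-\infty,\infty)$ almost everywhere, since $\log p\le p$ and $\int\langle p\rangle=1$.

### 2.2 Divergence as an integral between two graphs

**Notation.** For $u\in[0,\infty]$, let $\ell(u):=(u^\delta-1)/\delta$ if $\delta>0$, and $\ell(u):=\log u$ if $\delta=0$. This is the Box-Cox transform. It is strictly increasing, $\ell(1)=0$, and (2.2) says that

$$
\langle\ell(p/t)\rangle=\ell(m/t)\qquad\text{for all }t>0. \tag{2.3}
$$

Write $\iint$ for integration over $(x,t)\in Y\times(0,\infty)$ with respect to $r(dx)\,dt$, and call this measure *area*. Let $I_q(x,t)$ be $1$ if $t<q(x)$ and $0$ otherwise. Thus $\iint I_q=1$ for every $q\in\mathcal P$. As usual, $0\cdot(\pm\infty)=0$.

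**Lemma 2.1** *For $p,q\in\mathcal P$,*

$$
D_\delta(p,q)=\iint(I_p-I_q)\,\ell(p/t), \tag{2.4}
$$

*and the integrand is non-negative.*

*Proof:* Both factors are non-negative when $t<p$, and both are non-positive when $t\ge p$. The integral over $t$ is the oriented integral

$$
\int_q^p\ell(p/t)\,dt=
\begin{cases}
\dfrac{\delta p+(1-\delta)q-p^\delta q^{1-\delta}}{\delta(1-\delta)},&\delta\ne0,1,\\[2mm]
p\log(p/q)-p+q,&\delta=1,\\[1mm]
q\log(q/p)+p-q,&\delta=0.
\end{cases} \tag{2.5}
$$

This remains valid at zeros: for $q=0<p$ by monotone convergence, and for $p=0$ because both sides equal $-q\,\ell(0)$. Now integrate over $Y$, using $\int p=\int q=1$. □

### 2.3 The optimal estimate

Average (2.4) over the posterior. Tonelli's theorem gives

$$
E(q)=\iint c_q,\qquad c_q:=\big\langle(I_p-I_q)\,\ell(p/t)\big\rangle\ge0. \tag{2.6}
$$

Let $A:=\langle I_p\,\ell(p/t)\rangle$. This is the mean of the positive part of $\ell(p/t)$, and it does not depend on $q$. Wherever $m$ is finite, (2.3) shows that $A$ is finite and that $c_q=A-I_q\,\ell(m/t)$.

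Suppose that $0<Z<\infty$, and put $\hat q:=m/Z$. Then, almost everywhere,

$$
c_q+\ell(Z)\,I_q=A+I_q\,\big[\ell(Z)-\ell(m/t)\big]. \tag{2.7}
$$

The bracket is negative for $t<\hat q$ and positive for $t>\hat q$. So at each point the right hand side is smallest when $I_q=I_{\hat q}$. Integrating gives

$$
E(q)+\ell(Z)\ \ge\ E(\hat q)+\ell(Z). \tag{2.8}
$$

The pointwise inequality is strict whenever $t$ lies strictly between $q(x)$ and $\hat q(x)$, and these points have area $\int|q-\hat q|$. Hence (2.8) is strict if $E(\hat q)<\infty$ and $q\ne\hat q$.

This completes the optimisation. We also check that $m$ can be normalised as soon as some $q$ has finite error. Where $q\le t<m/2$ we have $c_q=A\ge\ell(m/t)\ge\ell(2)>0$. This region therefore has finite area $\int(m/2-q)^+$, so $Z<\infty$. If $Z=0$ and $\delta>0$, then almost every $p$ vanishes almost everywhere, which is impossible. If $Z=0$ and $\delta=0$, then $c_q=\infty$ almost everywhere under the graph of $q$, contradicting $E(q)<\infty$.

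We arrive at the theorem of Zhu and Rohwer.

**Theorem 2.2 (δ-optimal estimate)** *Let $\delta\ge0$. If $0<Z<\infty$, then $\hat q=m/Z$ is δ-optimal. If at least one estimate has finite error, then $0<Z<\infty$ and $\hat q$ is the only δ-optimal estimate.*

The finiteness condition costs no generality.

- For $0<\delta<1$ it always holds, because $D_\delta\le1/(\delta(1-\delta))$.
- When it fails, all estimates have the same infinite error, and none can be singled out. This happens for $\delta=0$ if the posterior is shared between two mutually singular distributions.

The known error decomposition, from which the earlier proofs deduce the theorem, now follows for all δ at once.

**Corollary 2.3** *If $0<Z<\infty$, then $E(q)=E(\hat q)+Z^\delta D_\delta(\hat q,q)$ for every $q\in\mathcal P$.*

*Proof:* The bracket in (2.7) equals $-Z^\delta\ell(\hat q/t)$. So (2.7) exceeds its value at $\hat q$ by $Z^\delta(I_{\hat q}-I_q)\,\ell(\hat q/t)$. Integrate and apply Lemma 2.1. □

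## 3 Distributions Without a Common Carrier

The theory in [ZR95a] is developed for dominated families, but the statement of its Theorem 2.3 speaks of all probability measures on $Y$. The same comparison covers this wider reading.

Let the posterior be a distribution over arbitrary probability measures, with mean measure $\bar p(B):=\langle p(B)\rangle$. Evaluate $D_\delta(p,q)$ with any σ-finite measure dominating $p$ and $q$. By homogeneity, the choice does not matter.

Let $p(x)$ now denote the density of the absolutely continuous part of $p$ with respect to $\bar p$, again taken to be jointly measurable. Define $m$ and $Z$ by (2.2), with carrier $\bar p$. For a dominated family this gives the same measure $m\,\bar p$ as the measure $m\,r$ of §2, since the δ-average is homogeneous of degree one.

**Theorem 3.1** *Unless all probability measures on $Y$ have the same error, $0<Z<\infty$ and $\hat q=(m/Z)\,\bar p$ is the unique minimiser of $E$ among them.*

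*Proof:* Given $q$, let $q_s$ be its singular part with respect to $\bar p$, carried by a $\bar p$-null set $N$. Take $r:=\bar p+q_s$, which dominates both $q$ and $\bar p$.

Since $\langle p(N)\rangle=0$, almost every $p$ has the same singular part $p_s$ with respect to $r$ as with respect to $\bar p$. Its absolutely continuous part has $r$-density $p(x)$ off $N$ and $0$ on $N$. Integrating (2.5) with respect to $r+p_s$ and averaging gives

$$
E(q)=\iint c_q+\kappa\,\langle p_s(Y)\rangle,\qquad \kappa:=\int_0^1\ell(1/t)\,dt\in(0,\infty]. \tag{3.1}
$$

This holds for every estimate dominated by $r$, and the last term does not depend on the estimate.

After (2.6), the argument of §2.3 used $\int p=1$ only to exclude the case $Z=0$, $\delta>0$. In that case $p=p_s$ almost surely, and (3.1) gives $E(q)=1/\delta+\kappa$ for every $q$. If the errors are not all equal, this case is ruled out and some error is finite, so the argument applies unchanged. □

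## 4 Optimal Estimates for Gaussians

As an illustration we recover [ZR95a, Theorem 4.1]. Let $p$ be Gaussian with mean $\mu$ and precision $h$. Under a conjugate posterior, $h$ has a Gamma distribution with shape $\nu/2$ and mean $b$. Given $h$, the mean $\mu$ is Gaussian with mean $a$ and precision $nh$. Put $\beta:=b/(1+\delta/n)$.

**Corollary 4.1** *For $\delta>0$, the t distribution with $\nu/\delta$ degrees of freedom, centre $a$ and scale $\beta^{-1/2}$ is δ-optimal. For $\delta=0$, the Gaussian with mean $a$ and precision $b$ is δ-optimal.*

*Proof:* For $\delta>0$, averaging first over $\mu$ and then over $h$ gives

$$
m(x)^\delta\propto\left\langle h^{\delta/2}\exp\left(-\frac{\delta h(x-a)^2}{2(1+\delta/n)}\right)\right\rangle
\propto\left(1+\frac{\delta\beta}{\nu}(x-a)^2\right)^{-(\nu+\delta)/2}.
$$

For $\delta=0$, we have $\langle\log p(x)\rangle=\text{const}-b(x-a)^2/2$. In each case $m$ is a positive multiple of the stated density, and Theorem 2.2 applies. □

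## 5 Conclusions and discussions

The region under the optimal density is $\{(x,t):m(x)/t>Z\}$, the superlevel set of $m(x)/t$ with unit area. Every positive level cuts out the region under a multiple of $m$, which explains why the constraint $\int q=1$ does no more than rescale the δ-average. The number $\ell(Z)$ plays the part of the Lagrange multiplier in [ZR95a].

To see what has been saved, consider the shortest earlier route carried out for the whole theorem.

| Range | Identity to be derived | Integrand interchanged | Inequality needed, with its equality case |
|---|---|---|---|
| $0<\delta<1$ | $E(q)=\big(1-\int m^\delta q^{1-\delta}\big)/\big(\delta(1-\delta)\big)$ | non-negative | Hölder |
| $\delta>1$ | the same | non-negative | reverse Hölder |
| $\delta=1$ | $E(q)=E(m)+D_1(m,q)$ | signed | Gibbs |
| $\delta=0$ | $E(q)=D_0(\hat q,q)-\log Z$ | signed | Gibbs |

If only $0<\delta<1$ is wanted and Hölder's inequality is taken as given, the first row is already a two-line proof, and we do not claim to shorten it. The simplification concerns the full theorem.

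- The three identities are replaced by the single identity (2.7). Values of δ are distinguished only to match the three-part definition (2.1) and to exclude $Z=0$. They are never distinguished in the optimisation.
- The inequalities and their equality cases are replaced by the fact that $\ell$ is strictly increasing. Their difficulty has not been moved into Lemma 2.1, which only evaluates an elementary integral.
- Every interchange of integrals has a non-negative integrand. The logarithmic cases need no separate integrability argument, and the comparison needs no separate treatment of the zeros of $q$ or $m$.
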